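# A Bounded Performance LP Does Not Imply Stability Under Buffer Priority Policies

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kumar and Meyn proved that a re-entrant line is stable under all stationary non-idling policies whenever the Performance LP for that class of policies is bounded. For a buffer priority policy they needed one more hypothesis, the copositivity of a solution of the dual Drift LP. They asked whether it can be removed.

We show that it cannot. We construct a Markovian re-entrant line with seven machines, all with load below one, and a pre-emptive buffer priority policy whose Performance LP is feasible and has a finite maximum. The number of parts nevertheless grows linearly, with probability one, from every initial state. The Drift LP is feasible, and none of its solutions is copositive. These properties persist under small changes in all the rates.

We also determine what a feasible Drift LP does imply for a buffer priority policy. If the associated quadratic form is bounded below on the states reachable from the empty state, the chain is geometrically ergodic on those states. Otherwise the number of parts grows linearly.

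## 1 Introduction

Steady-state distributions of multiclass queueing networks are rarely available in closed form. Bertsimas, Paschalidis and Tsitsiklis [2] and Kumar and Kumar [3] showed that the mean number of parts can still be bounded by a linear program, the *Performance LP*. Its constraints are derived by assuming that the network is stable. It is therefore important to know whether a finite answer can be trusted without a separate proof of stability.

Kumar and Meyn [1, Theorem 12] showed that it can, when the LP describes the class of all non-idling policies. The dual of the Performance LP is the *Drift LP*, whose solutions are quadratic forms with negative drift; see also [4]. For that class every solution is copositive, and stability follows. For a buffer priority policy, [1, Theorem 13] reaches the same conclusion only after a copositivity test. Whether boundedness alone suffices is posed as an important open problem in [1, Sections 9 and 13]. The same paper asks whether a non-copositive solution forces transience or null recurrence.

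Our results concern re-entrant lines with Poisson arrivals, exponential services and pre-emptive buffer priorities. They are as follows.

- (i) If the Drift LP is feasible, then either the chain is geometrically ergodic on the states reachable from the empty state, or the number of parts grows linearly almost surely. The second case occurs exactly when the quadratic form is unbounded below on those states (Theorem 1). In that case [1, Theorem 13(vi)] gives only an infinite first moment.
- (ii) If all loads are below one, a single machine placed in front of the line makes the Performance LP feasible and preserves feasibility of the Drift LP (Theorem 2).
- (iii) High-priority buffers that can never be overloaded may be eliminated when solving the Drift LP (Theorem 3).
- (iv) There is a six-machine line, with all loads below one, whose Drift LP is feasible but has no copositive solution (Theorem 4).
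- (v) There is a seven-machine line, with all loads below one, whose Performance LP is feasible and bounded, and whose number of parts grows linearly almost surely (Theorem 5). This is the main result. It settles the problem of [1] in the negative.

Later work refined the bounds [5, 6] or replaced quadratic test functions by piecewise linear ones [7, 8]. We know of no earlier resolution of the problem. Meyn [9] and Dai [10] derived transience from the behavior of fluid limits. The growth assertion in (i) is close in spirit to their results, although our proof uses only a martingale estimate.

That priorities can destabilize a network with loads below one goes back to Lu and Kumar [11] and Rybko and Stolyar [12]. The difficulty here is to obtain instability together with one quadratic form whose drift is negative on the whole orthant. Our form is a perturbation of Horn's copositive form; see Hall and Newman [13]. The elimination in (iii) is an LP counterpart of the familiar state space collapse of high-priority buffers [14].

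## 2 The Re-Entrant Line and Its Two Linear Programs

Parts arrive at rate $\lambda$ and visit buffers $1,\dots,L$ in order. Buffer $i$ belongs to machine $\sigma(i)$ and has mean service time $m_i=1/\mu_i$. The load of machine $\sigma$ is $\rho_\sigma=\lambda\sum_{\sigma(i)=\sigma}m_i$. Each machine serves its nonempty buffer of highest priority. We write $i\prec j$ if $\sigma(i)=\sigma(j)$ and $i$ has priority over $j$. The state is the vector $x$ of buffer contents, and $|x|=\sum_i x_i$.

Let
$$W=\Big\{w\ge 0:\sum_{\sigma(i)=\sigma}w_i\le 1\text{ for all }\sigma\Big\},\qquad W_j=\Big\{w\in W:\sum_{i\preceq j}w_i=1\Big\}.$$
The allocation chosen by the policy lies in $W_j$ whenever $x_j>0$. An allocation $w$ has flow rates $f_i=\mu_iw_i$, with $f_0=\lambda$, and velocity $v_i(w)=f_{i-1}-f_i$. For a linear function $\ell$ of the state, $\dot\ell$ denotes its value at the velocity.

The Performance LP has variables $\bar x_j$ and $z_{ij}\ge0$, which stand for $E[x_j]$ and $E[w_ix_j]$. Put $u_{0j}=\lambda\bar x_j$ and $u_{ij}=\mu_iz_{ij}-\lambda 1_{\{i=j\}}$ for $i\ge1$. The LP maximizes $\sum_j\bar x_j$ subject to
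$$u_{i-1,j}-u_{ij}+u_{j-1,i}-u_{ji}=0\quad\text{for all }i,j,\tag{1}$$
$$\sum_{\sigma(i)=\sigma}z_{ij}\le\bar x_j,\quad\text{with equality if }\sigma=\sigma(j),\tag{2}$$
$$z_{ij}=0\quad\text{if }j\prec i.\tag{3}$$
These are constraints (3)–(10) and (29) of [1]. A symmetric matrix $Q$ is feasible for the Drift LP if
$$(Qv(w))_j\le-1\quad\text{for all }j\text{ and all }w\in W_j.\tag{4}$$
Maximizing over $w$ turns this into constraint (30) of [1]. By compactness and scaling, it suffices to verify (4) with "$<0$" in place of "$\le-1$". The matrix $Q$ is *copositive* if $x^TQx\ge0$ for all $x\ge0$.

We need only the weak half of the duality in [1]. By (2) and (3), $z_{ij}=\bar x_jw^j_i$ for some $w^j\in W_j$. Multiplying (1) by $q_{ij}$, summing, and applying (4) gives
$$\sum_j\bar x_j\le\lambda\sum_j(q_{jj}-q_{j+1,j}),\qquad q_{L+1,L}:=0.\tag{5}$$

## 3 Geometric Ergodicity or Linear Growth

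Let $\{x_n\}$ be the uniformized chain, and let $\mathcal C$ be the set of states reachable from $0$. The state $0$ is reachable from every state, and the chain is irreducible and aperiodic on $\mathcal C$.

**Theorem 1** *Consider a buffer priority policy whose Drift LP has a feasible solution $Q$, and let $V(x)=x^TQx$.*

*(i) If $V$ is bounded below on $\mathcal C$, then the chain on $\mathcal C$ is geometrically ergodic, and $|x|$ has a finite exponential moment in steady state.*

*(ii) If $V$ is unbounded below on $\mathcal C$, then $\liminf_n|x_n|/n>0$ almost surely, from every initial state.*

**Proof.** Scale time so that $\lambda+\sum_i\mu_i=1$, and scale $Q$ so that (4) still holds. Let $q=\max|q_{ij}|$. The conditional mean increment of $V$ is $2x^TQv(w)$ plus a bounded term. Hence, for some $c_0>0$,
$$E[V(x_{n+1})-V(x_n)\mid x_n]\le-2|x_n|+c_0,\qquad |V(x_{n+1})-V(x_n)|\le c_0(|x_n|+1).\tag{6}$$
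Also, $|x_n|$ changes by at most one at each step.

(i) We apply the square-root argument of [4] on $\mathcal C$. Suppose $V\ge-b$ there. Summing (6) over $|x|$ steps from $x\in\mathcal C$ gives $V(x)\ge|x|^2-c_0|x|-b$. For a large constant $b'$, the function $Y=(V+b')^{1/2}$ therefore lies between two positive multiples of $1+|x|$ on $\mathcal C$.

By (6), $Y$ has bounded increments. By concavity, its drift is at most $(c_0-2|x|)/(2Y)$, which is at most some $-\epsilon<0$ outside a finite set. For small $\theta>0$, it follows that
$$E[e^{\theta Y(x_{n+1})}\mid x_n]\le(1-\theta\epsilon/2)\,e^{\theta Y(x_n)}$$
outside that set. For an irreducible aperiodic chain with bounded jumps, this drift condition implies $e^{\theta Y}$-uniform ergodicity [15, Theorem 16.0.1]. This proves (i).

(ii) Let $A_n=\sum_{k<n}(|x_k|+1)$. By time $k$ the number of parts has taken every value between $|x_0|$ and $|x_k|$. Thus $|x_k|+1\le CA_{k+1}^{1/2}$, with $C$ depending only on $x_0$, and
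$$\sum_k\frac{(|x_k|+1)^2}{A_{k+1}^2}\le C\sum_k\frac{A_{k+1}-A_k}{A_{k+1}^{3/2}}\le C\sum_{l\ge1}l^{-3/2}.$$
Let $\xi_k=V(x_{k+1})-E[V(x_{k+1})\mid x_k]$. Since $A_{k+1}$ is known at time $k$, the martingale $\sum_k\xi_k/A_{k+1}$ is bounded in $L_2$, and so converges. Kronecker's lemma gives $\sum_{k<n}\xi_k=o(A_n)$. With (6),
$$V(x_n)\le-(2+o(1))A_n+(c_0+2)n\quad\text{a.s.}\tag{7}$$

Suppose that $0$ is positive recurrent. By (7), $A_n/n$ is bounded along the return times to $0$, so the steady-state mean of $|x|$ is finite by the ergodic theorem. Let $\tau$ be the first time that $|x_n|\le c_0/2$. It is no later than the hitting time of $0$, so the cycle formula for the steady-state mean gives $E_x[A_\tau]<\infty$ for all $x\in\mathcal C$. By (6), $V(x_{n\wedge\tau})$ is then a supermartingale dominated by an integrable random variable. Hence $V(x)\ge E_xV(x_\tau)\ge-qc_0^2/4$ on $\mathcal C$, contrary to hypothesis.

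Thus no state is positive recurrent. Every finite set is then visited with limiting frequency zero, and $A_n/n\to\infty$ almost surely. By (7), for all large $n$,
$$q|x_n|^2\ge-V(x_n)\ge A_n .$$
So $A_{n+1}-A_n\ge(A_n/q)^{1/2}$ eventually, which gives $\liminf A_n/n^2>0$. The last display now gives the claim. $\square$

## 4 Making the Performance LP Feasible

An infeasible Performance LP is bounded only vacuously, and already proves instability [1, Theorem 13(iii)]. A counterexample must therefore have a feasible Performance LP. One extra machine provides this.

Take a line with all $\rho_\sigma<1$, and let $\rho_{\rm tot}=\sum_\sigma\rho_\sigma$. Number its buffers $2,\dots,L$. Add a buffer $1$ in front, alone at a new machine with load $\rho_*=\lambda m_1<1$. Set
$$\bar x_1=z_{11}=\frac{\rho_*}{1-\rho_*},\qquad \bar x_j=z_{jj}=\lambda m_j,\qquad z_{j1}=\lambda m_j(\bar x_1+\dots+\bar x_j)\quad(j\ge2),$$
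and let all other $z_{ij}$ be zero. Then $u_{j1}=\lambda(\bar x_1+\dots+\bar x_j)$ for $j\ge1$, while $u_{ij}=0$ for $i\ge1$, $j\ge2$. This gives (1). Constraint (3) and the equalities in (2) are immediate. The remaining inequalities in (2) hold if $\rho_\sigma(\bar x_1+\rho_{\rm tot})\le\bar x_1$ for every old machine.

Now let $Q$ solve the old Drift LP. Extend it by $q_{1j}=q_{j1}=q_{2j}$ for $j\ge2$, and $q_{11}=K$. Since $v_1+v_2=\lambda-f_2$, the old rows of (4) are unchanged. The new row equals $K(\lambda-\mu_1)$ plus a term bounded independently of $K$, so it satisfies (4) for large $K$. We have proved the following.

**Theorem 2** *Consider a buffer priority line with all $\rho_\sigma<1$. Add in front a single-buffer machine whose load $\rho_*<1$ satisfies*
$$\frac{\rho_*}{1-\rho_*}\ge\max_\sigma\frac{\rho_\sigma\,\rho_{\rm tot}}{1-\rho_\sigma}.$$
*Then the new Performance LP is feasible, and every feasible solution of the old Drift LP is a principal submatrix of a feasible solution of the new one.*

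## 5 Eliminating High-Priority Buffers from the Drift LP

Divide the buffers into *main* buffers and *transit* buffers. Suppose that the first and last buffers are main, and that each machine gives all its transit buffers priority over all its main buffers. Suppose also that transit work can never arrive as fast as it can be served:
$$\sum_{k\text{ transit},\ \sigma(k)=\sigma}\frac{m_k}{m_{k-1}}\,w_{k-1}<1\quad\text{for all }\sigma\text{ and all }w\in W.\tag{8}$$

The *leg* of a main buffer $i$ consists of $i$ and the transit buffers between $i$ and the next main buffer. Let $m_{\sigma i}$ be the total mean service time of this leg at machine $\sigma$. For a vector $f\ge0$ indexed by the main buffers, put
$$U_\sigma(f)=\sum_im_{\sigma i}f_i,\qquad v_i^\circ(f)=f_{i^-}-f_i .$$
Here $i^-$ is the preceding main buffer, and $f_{i^-}=\lambda$ for the first one. For a main buffer $j$, let
$$\Pi_j=\{f\ge0:\ U_\sigma(f)\le1\text{ for all }\sigma,\ \ U_{\sigma(j)}(f)=1,\ \ f_i=0\text{ if }j\prec i\}.$$

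**Theorem 3** *Under these assumptions, let $Q^\circ$ be a symmetric matrix, indexed by the main buffers, such that $(Q^\circ v^\circ(f))_j<0$ for every main $j$ and every $f\in\Pi_j$. Then the Drift LP has a feasible solution whose principal submatrix on the main buffers is a positive multiple of $Q^\circ$.*

**Proof.** The set $\Pi_j$ is compact. To see that it is nonempty, run the leg of $j$ alone, at the largest common flow rate allowed by $W$. Some machine is then fully used, and by (8) it can only be $\sigma(j)$.

By LP duality there are $\gamma_j>0$ and multipliers $\pi_{j\sigma}$, nonnegative for $\sigma\ne\sigma(j)$, such that
$$(Q^\circ v^\circ(f))_j+\sum_\sigma\pi_{j\sigma}(1-U_\sigma(f))\le-\gamma_j\tag{9}$$
for all $f\ge0$ that vanish on $\{i:j\prec i\}$.

Let $Tx$ be the vector obtained from $x$ by moving every part in a transit buffer to the next main buffer. Let $Z_\sigma(x)$ be the mean work at machine $\sigma$ that those parts require before they get there. For $w\in W$, with main flow rates $f$,
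$$Tv(w)=v^\circ(f),\qquad \dot Z_\sigma=U_\sigma(f)-\sum_{\sigma(i)=\sigma}w_i .$$
Define $\ell_j(x)=(Q^\circ Tx)_j-\sum_\sigma\pi_{j\sigma}Z_\sigma(x)$. If $w\in W_j$, then machine $\sigma(j)$ is fully used, no machine is overused, and $f_i=0$ for $j\prec i$. Hence $\dot\ell_j\le-\gamma_j$ by (9).

For main $j$ and any $i$, let $q_{ij}=q_{ji}$ be the coefficient of $x_i$ in $\ell_j$. This is consistent, since it equals $q^\circ_{ij}$ when $i$ is also main. The main rows of $Q$ now have negative drift. For transit $i$ and $k$, let $q_{ik}=Km_im_k1_{\{\sigma(i)=\sigma(k)\}}$.

If $k$ is a transit buffer and $w\in W_k$, then machine $\sigma(k)$ is devoted entirely to transit buffers. Therefore
$$(Qv(w))_k=\sum_{j\text{ main}}q_{kj}v_j(w)+Km_k\Big(\sum_{i\text{ transit},\ \sigma(i)=\sigma(k)}m_if_{i-1}-1\Big).$$
The first sum is bounded independently of $K$. By (8) and compactness, the expression in parentheses is negative and bounded away from zero. So all rows have negative drift for large $K$. $\square$

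## 6 A Drift LP Without Copositive Solutions

We first describe the idea, which is not used in the proof. Work circulates around five positions, at rates $F_j$ constrained by $F_j+F_{j-2}\le1$. Uniform circulation achieves $\sum_j F_j=5/2$. A wave that occupies adjacent positions achieves only $2$, or $4/5$ of capacity, while the arrivals demand $9/10$ of capacity. Horn's form vanishes on the wave, and its drift keeps the wave from spreading out. A sixth machine acts as a gate, and admits new work only when doing so does not increase this form.

### 6.1 The Line

Let $p>0$ be small. All constants in $O(\cdot)$ terms below are absolute. Put
$$\lambda=\tfrac9{10}p,\qquad\beta=\tfrac{19}{20},\qquad c=1-2p^3,\qquad c'=1-p^6 .$$
The main buffers are, in order, a *gate* $g$, a *door* $d$, and *ring buffers* $r_1,\dots,r_N$. The *position* of $r_n$ is the $j\in\{1,\dots,5\}$ with $j\equiv n\pmod5$. Position indices are read modulo 5.

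Let $p_1=\dots=p_4=p^2$ and $p_5=p$. Define sizes $s_n$ and times $t_n$ by $s_1=1$ and
$$s_n=(1+p_j)t_n,\qquad s_{n+1}=(1-p_j)t_n\qquad(j\equiv n).\tag{10}$$
Choose $N\equiv1\pmod5$ so large that $s_N\le p^6$. The legs are as follows.

| Main buffer | Machine | Mean | Following transit buffers, in order, as (machine, mean) |
|---|---|---|---|
| $g$ | 6 | $p^2/(2\beta)$ | none |
| $d$ | 5 | $1/2$ | $(2,\ c/2)$ |
| $r_n$ at position 1, $n<N$ | 1 | $t_n$ | $(3,\ ct_n),\ (6,\ c'ct_n)$ |
| $r_n$ at position 2 | 2 | $t_n$ | $(4,\ ct_n)$ |
| $r_n$ at position 3 | 3 | $t_n$ | $(6,\ c't_n),\ (5,\ ct_n)$ |
| $r_n$ at position 4 | 4 | $t_n$ | $(1,\ ct_n)$ |
| $r_n$ at position 5 | 5 | $t_n$ | $(2,\ ct_n),\ (3,\ p^3t_n)$ |
| $r_N$ | 1 | $p^3$ | none |

Transit buffers have priority over main buffers, and $r_N$ has the lowest priority at machine 1. The other priorities are arbitrary.

We check (8). The transit buffers at machines 1, 2, 4, 5 and 6 have all their predecessors at machines 4, 5, 2, 6 and 3, respectively. The corresponding ratios $m_k/m_{k-1}$ are $c,\ c,\ c,\ c/c'$ and $c'$, all below one. At machine 3 the predecessors lie at machine 1, with ratio $c$, or at machine 2, with ratio $p^3/c$. Since $c+p^3/c<1$ for small $p$, (8) holds.

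Given main flow rates $f$, let
$$F_j=\sum_{n<N,\ n\equiv j}t_nf_{r_n},\qquad D=f_d/2,\qquad R=p^3f_{r_N},\qquad S=\sum_{j=1}^5F_j .$$
The table gives
$$\begin{aligned}
U_1&=F_1+cF_4+R, & U_2&=F_2+c(F_5+D),\\
U_3&=F_3+cF_1+p^3F_5, & U_4&=F_4+cF_2,\\
U_5&=F_5+D+cF_3, & U_6&=\frac{p^2}{2\beta}f_g+c'(F_3+cF_1).
\end{aligned}\tag{11}$$

The loads are the values of $U_\sigma$ when every flow rate equals $\lambda$. In that case (10) gives $(1-p_j)F_j=(1+p_{j+1})F_{j+1}$ for $j\le4$, and $\sum_j2p_jF_j=\lambda(1-s_N)$. Hence $F_j=9/20+O(p)$, and
$$\rho_\sigma=\tfrac9{10}+O(p),\qquad\sigma=1,\dots,6.\tag{12}$$

### 6.2 The Quadratic Form

In this subsection and the next, $x$ is indexed by the main buffers. Let $y_j=\sum_{n\le N,\ n\equiv j}s_nx_{r_n}$ and $|y|=\sum_jy_j$. Define
$$\begin{aligned}
P&=\tfrac12|y|^2-2\sum_{j=1}^5y_jy_{j+1}+x_dy_3,\\
M&=x_g+x_d+|y|-\tfrac25p\,(y_2+2y_3+3y_4+4y_5),\\
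X&=x_g+\beta p\,(2x_g+2x_d+2y_1+y_2+y_3).
\end{aligned}$$
The first two terms of $P$ are one half of Horn's form. Let $Q^\circ$ be the symmetric matrix given by
$$x^TQ^\circ x=\Phi+p^3s_N|x|^2,\qquad \Phi=P+p\,(4X^2-M^2).\tag{13}$$

Let $x^*$ have one part in $r_1$, one part in $r_2$, and no others. At $x^*$ we have $y_1=1$ and $y_2=1-O(p^2)$. Thus $P=\frac12(y_1-y_2)^2=O(p^4)$, $X=O(p)$ and $M=2+O(p)$. So
$$x^{*T}Q^\circ x^*=-4p+O(p^2).\tag{14}$$

### 6.3 Verification of the Negative Drift

Fix $f\ge0$ with all $U_\sigma\le1$. Dots now denote values at the velocity $v^\circ(f)$. By (11), $F_j$, $D$ and $R$ lie in $[0,1]$. The rate $f_g$ may be large, and we never absorb it into an $O(\cdot)$ term. Since $s_Nf_{r_N}\le p^3$,
$$\begin{gathered}
\dot x_g=\lambda-f_g,\qquad\dot x_d=f_g-2D,\\
\dot y_j=(1-p_{j-1})F_{j-1}-(1+p_j)F_j+2D\,1_{\{j=1\}}+O(p^3).
\end{gathered}\tag{15}$$
Regard $\Phi$ as a form in the seven variables $x_g,x_d,y_1,\dots,y_5$. Let $\Gamma_g,\Gamma_d,\Gamma_1,\dots,\Gamma_5$ be the drifts of one half of its partial derivatives. We bound the contributions of $P$, $M$ and $X$ in turn.

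*The form $P$.* Put $B_j=F_j+F_{j-2}+D\,1_{\{j\in\{2,5\}\}}$. By (11),
$$B_j=U_j-R\,1_{\{j=1\}}+O(p^3)\le1+O(p^3).\tag{16}$$
Let
$$h_j=\tfrac12\frac{\partial P}{\partial y_j}=\tfrac12|y|-y_{j-1}-y_{j+1}+\tfrac12x_d1_{\{j=3\}},\qquad h_d=\tfrac12\frac{\partial P}{\partial x_d}=\tfrac12y_3 .$$
By (15), the drift of $\frac12|y|-y_{j-1}-y_{j+1}$ is
$$F_{j+1}+F_{j-1}-F_j-F_{j-2}-p_{j+2}F_{j+2}\pm D+O(p^3),$$
with the minus sign exactly when $j\in\{2,5\}$. Hence
$$\dot h_j=B_{j+1}-B_j-p_{j+2}F_{j+2}+\tfrac12f_g1_{\{j=3\}}+O(p^3).\tag{17}$$

The gate controls the term in $f_g$. If $U_3=1$, then $U_6\le1$ gives
$$\frac{p^2}{2\beta}f_g\le1-c'(1-p^3F_5)\le p^3F_5+p^6 .$$
So $\frac12f_g-pF_5\le-pF_5/20+p^4$. For $p\le1/20$, (16) and (17) now give, for every $j$,
$$\dot h_j\le-p^2F_{j+2}+R\,1_{\{j=1\}}+O(p^3)\qquad\text{if }U_j=1.\tag{18}$$

Next, $\dot h_d=\frac12(1+p^2)(F_2-F_3)-p^2F_2+O(p^3)$, and $F_2-F_3=B_2-B_5$. Therefore
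$$\dot h_d\le-p^2F_2+O(p^3)\qquad\text{if }U_5=1.\tag{19}$$

*The function $M$.* By (15), $x_g+x_d+|y|$ has drift $\lambda-2pF_5+O(p^2)$, while $y_2+2y_3+3y_4+4y_5$ has drift $S-5F_5+O(p)$. Thus
$$\dot M=p\big(\tfrac9{10}-\tfrac25S\big)+O(p^2).$$
In particular $\dot M=O(p)$. We have $S\le B_j+B_{j+1}+F_{j+2}$ for every $j$, and also $2S\le\sum_jB_j$. With (16), these give
$$-\dot M\le p\big(-\tfrac1{10}+\tfrac25F_{j+2}\big)+O(p^2)\quad\text{for every }j,\qquad -\dot M\le\tfrac1{10}p+O(p^2).\tag{20}$$

*The function $X$.* By (15),
$$\dot X=\lambda-f_g+\beta p\,(2F_5-F_1-F_3)+O(p^2).\tag{21}$$
Thus $\dot X\le3p$ for small $p$.

Suppose now that $U_6=1$, and let $\Delta=1-F_3-cF_1$. Then $f_g\ge2\beta\Delta/p^2$. Also $\Delta\ge p^3F_5$, because $U_3\le1$. Hence
$$f_g-\beta p\Delta\ge\Big(\frac{2\beta}{p^2}-\beta p\Big)p^3F_5\ge2\beta pF_5-p^4 .$$
Since $F_1+F_3\ge1-\Delta$, (21) yields
$$\dot X\le\lambda-\beta p+O(p^2)=-\tfrac1{20}p+O(p^2)\qquad\text{if }U_6=1.\tag{22}$$

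*The combined drift.* The coefficients of $x_d$ and of each $y_j$ lie in $[0,2p]$ in $X$, and equal $1+O(p)$ in $M$. So the term $p(4X^2-M^2)$ contributes at most $-p\dot M+O(p^3)$ to $\Gamma_d$ and to each $\Gamma_j$. Adding (18) and using the first bound in (20),
$$\Gamma_j\le-\tfrac1{10}p^2-\tfrac35p^2F_{j+2}+R\,1_{\{j=1\}}+O(p^3)\qquad\text{if }U_j=1.\tag{23}$$
In the same way, (19) and the case $j=5$ of (20) give
$$\Gamma_d\le-\tfrac1{10}p^2+O(p^3)\qquad\text{if }U_5=1.\tag{24}$$
The form $P$ does not involve $x_g$. By (22) and the second bound in (20),
$$\Gamma_g=p\big(4(1+2\beta p)\dot X-\dot M\big)\le-\tfrac1{10}p^2+O(p^3)\qquad\text{if }U_6=1.\tag{25}$$

It remains to pass to individual buffers. The last term of (13) adds
$$p^3s_N(\lambda-f_{r_N})=s_N(p^3\lambda-R)$$
to every component of $Q^\circ v^\circ(f)$. This is at most $p^4$, so by (24) and (25) the components for $d$ and $g$ are negative on $\Pi_d$ and $\Pi_g$ for small $p$.

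For a ring buffer $r_n$ at position $j$,
$$(Q^\circ v^\circ(f))_{r_n}=s_n\Gamma_j+s_N(p^3\lambda-R).$$
On $\Pi_{r_n}$ we have $U_j=1$. The term $R$ in (23) occurs only for $j=1$. If $j=1$ and $n<N$, then $R=0$ on $\Pi_{r_n}$, because $r_n\prec r_N$. If $n=N$, the term is cancelled by $-s_NR$. Since $s_N\le s_n$, in all cases
$$(Q^\circ v^\circ(f))_{r_n}\le s_n\big(-\tfrac1{10}p^2+O(p^3)\big)\qquad\text{on }\Pi_{r_n}.$$

Thus Theorem 3 applies for all small $p$. It gives a feasible solution $Q$ of the Drift LP, and by (14) $V(kx^*)\to-\infty$ as $k\to\infty$.

Finally, each state $kx^*$, $k=1,2,\dots$, is in $\mathcal C$. Starting from the empty state, send $k$ parts, one at a time, as far as $r_2$. This is possible because their only earlier visit to machine 2 is at a transit buffer, which has priority over $r_2$. Then send $k$ more parts, one at a time, as far as $r_1$. Every transition used has positive probability.

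So Theorem 1(ii) applies. A copositive solution of the Drift LP would give ergodicity by Theorem 1(i), and therefore cannot exist. This establishes the following.

**Theorem 4** *For all sufficiently small $p>0$, the six-machine line of Section 6.1 has all loads at most $0.91$. Its Drift LP is feasible, and no feasible solution is copositive. From every initial state, $\liminf_n|x_n|/n>0$ almost surely.*

## 7 A Transient Line With a Feasible and Bounded Performance LP

Place a seventh machine, with load $\rho_*=0.99$, in front of the line of Theorem 4. Theorem 2 applies, since $99\ge(0.91\cdot6)/0.09$. So the Performance LP is feasible, and $Q$ extends to a feasible solution of the new Drift LP. By (5), the Performance LP has a finite maximum.

The states $kx^*$ are still reachable from $0$, and the extended form takes the same values on them as before. Theorem 1 again gives linear growth and excludes copositive solutions.

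Now perturb $\lambda$ and the $\mu_i$ slightly. The left sides of (4) remain negative, by continuity and compactness, so a multiple of $Q$ remains feasible. The set $\mathcal C$ does not change. The load conditions of Theorem 2 hold strictly, and so persist. We have reached the main result.

**Theorem 5** *There is a re-entrant line with seven machines, Poisson arrivals, exponential services and all loads below one, together with a pre-emptive buffer priority policy, such that:*

*(i) The Performance LP is feasible and has a finite maximum.*

*(ii) The Drift LP is feasible, and none of its feasible solutions is copositive.*

*(iii) From every initial state, $\liminf_n|x_n|/n>0$ almost surely. In particular, the chain is transient.*

*All three properties hold on an open set of arrival and service rates.*

## 8 Concluding Remarks

The implication from a bounded Performance LP to stability, valid for the class of all non-idling policies, fails once the priority constraints (3) are added. For a buffer priority policy, a finite optimal value yields a solution of the Drift LP by duality, and hence the two alternatives of Theorem 1. Both occur. The first occurs for a stable M/M/1 queue, and the second in Theorem 5. The copositivity hypothesis in [1, Theorem 13] therefore cannot be dropped.

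Our example has many buffers and widely separated service rates, and we have not tried to minimize its size. We do not know the least number of machines for which a counterexample exists, or whether there is one with two machines. Nor do we know whether the two alternatives of Theorem 1 can be distinguished in polynomial time.
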